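# Normalization Makes the Sample Complexity of Tensor-Based Hypergraph Neural Networks Linear in the Number of Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor-based hypergraph neural networks such as T-MPHN multiply node representations along hyperedges and then rescale each representation to unit length. Wang, Arce and Tong concluded that this rescaling makes generalization independent of the hypergraph structure. We prove that it has the opposite effect. Consider a network with $P$ weights and $L$ layers on hypergraphs with $N$ nodes. Over a wide range of depths and widths, its VC dimension is $\Theta(PL^2\log N)$ without normalization and $\Theta(PLN)$ once a single middle layer is normalized. One layer with no trainable parameters thus changes the sample complexity from logarithmic to linear in $N$. For T-MPHN itself, the VC dimension lies between $\Omega(PLN)$ and $O(PL^2N)$. The lower bound holds on one fixed, dense hypergraph, with constant margin and arbitrarily small hidden weight norms, and it disproves the structure-free bound. The result without normalization shows that the quadratic depth term in classical VC bounds is attained by hyperedge products.

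## 1 Introduction

Co-authorships, group conversations and shopping baskets relate many entities at once, and hypergraph neural networks (HyperGNNs) are built to learn from such data. Most HyperGNNs add the representations within a hyperedge. Tensor-based models multiply them, so that a message depends jointly on all members. A representative model is T-MPHN [2], which follows every multiplication layer with row-wise normalization.

Wang, Arce and Tong [1] asked how the hypergraph structure affects the number of samples a HyperGNN needs. For three additive architectures, their PAC-Bayes bounds grow with the hyperedge size and the degrees. T-MPHN is the exception: its bound contains no structural quantity, which they attribute to normalization. They also report that this bound often fails to track the empirical loss, identify multiplicative interactions as an obstacle to their method, and propose VC dimension as a direction for further work.

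In this paper, we determine what the products and the normalization each contribute to the sample complexity. Our contributions are the following.

- **Normalization.** One normalization layer raises the VC dimension to $\Theta(PLN)$. The upper and lower bounds match in width, depth and number of nodes. To our knowledge, this is the first proof that normalization can change a VC dimension from logarithmic to linear in the number of nodes.
- **Products.** Without normalization, the VC dimension is $\Theta(PL^2\log N)$. Upper bounds for networks with multiplication have contained a term quadratic in depth since 1998 [5]. We know of no earlier architecture for which that term was shown to be necessary.
- **T-MPHN.** With hyperedges of size $M$, learning T-MPHN requires $\Omega(PLM)$ samples, even with constant margin and bounded weight norms. Theorem 4 of [1] is therefore false. We replace it with a bound that is optimal at every sufficiently large fixed depth.

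**Organization.** Sec 2 reviews earlier work, and Sec 3 defines the models. Sec 4 states the results and outlines the arguments. Complete proofs are in the Appendix.

## 2 Related Works

**Tensor-based HyperGNNs.** T-MPHN was introduced in [2]. On ordinary graphs, its layers are those of GraphSAGE with mean aggregation [3]. The analysis in [1] adapts the PAC-Bayes approach of Liao et al. [16].

**VC dimension of neural networks.** Goldberg and Jerrum [4] bound VC dimensions by counting sign patterns of polynomials. Bartlett, Maiorov and Meir [5] apply this count layer by layer, obtaining $O(PL\log P+PL^2)$ for piecewise polynomial networks, and they prove lower bounds by bit extraction. Bartlett et al. [6] prove a lower bound $\Omega(PL\log(P/L))$ and leave the quadratic term open. We use both the layerwise count and bit extraction.

**Dependence on input size.** For message passing with piecewise polynomial activations, Morris et al. [7] prove bounds logarithmic in the graph size. Yang, Srebro and Li [10] obtain nearly matching bounds, logarithmic in sequence length, for hard-attention transformers without normalization. For more general nonlinearities, the method of Karpinski and Macintyre [8] gives bounds polynomial in the input size [9, 11]. Dooley et al. [11] also give a linear lower bound for transformers, but it varies the positional encoding, so the number of free parameters grows with the length. In our results, $P$ does not depend on $N$.

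**Radicals.** Alon et al. [12] bound the number of sign patterns of sums of $r$ square roots. Their upper bound is exponential in $r$, and their lower bound is linear. Real zeros of such sums are studied in [13]. Hyperedges supply *products* of square roots, and for these we show that exponential behavior occurs.

Three classical devices enter our construction: Hermite–Padé approximation, running a nonlinear unit in its almost linear regime [14], and writing large powers and integers as products of the numbers $x^{2^a}$ and $2^{2^a}$, as in [15].

## 3 Preliminaries

### 3.1 Hypergraphs and models

An input $A=(\mathcal G,\mathbf X)$ consists of a hypergraph $\mathcal G=(\mathcal V,\mathcal E)$ and node features $\mathbf X_v\in\mathbb R^h$ with $\|\mathbf X_v\|_2\le1$. Let $r_v$ be the set of hyperedges containing $v$. The hypergraph is *$M$-uniform* if all its hyperedges have size $M$.

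Fix a width $h$, a depth $L$, and a set $I\subseteq[L]$ of normalized layers. On a uniform hypergraph, the network computes $H^{(0)}_v=\mathrm{ReLU}(\mathbf W^{(0)}\mathbf X_v)$ and then, for $l\in[L]$,

$$
\mathbf m^{(l)}_v=\frac1{|r_v|}\sum_{e\in r_v}\ \bigodot_{u\in e\setminus\{v\}}H^{(l-1)}_u,
\qquad
\bar H^{(l)}_v=\mathrm{ReLU}\Big(\mathbf W^{(l)}\big(H^{(l-1)}_v;\mathbf m^{(l)}_v\big)\Big),
$$

$$
H^{(l)}_v=\begin{cases}\bar H^{(l)}_v/\|\bar H^{(l)}_v\|_2&\text{if } l\in I,\\ \bar H^{(l)}_v&\text{otherwise.}\end{cases}
$$

Here $\odot$ is the coordinatewise product, isolated nodes receive the message $0$, and the zero vector is normalized to $0$. The output is

$$
f_{\mathbf w}(A)=\frac1{|\mathcal V|}\sum_v\big\langle\mathbf W^{(L+1)},H^{(L)}_v\big\rangle .
$$

There are $P=(2L+1)h^2+h$ weights. **T-MPHN is the case $I=[L]$**, with $f_{\mathbf w}$ the difference of the two class scores. The definition in [1, 2] sums over the $(M-1)!$ orderings of a hyperedge and multiplies by its adjacency value. On an $M$-uniform hypergraph that value is $1/(M-1)!$, which gives the message above.

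On a non-uniform hypergraph with largest hyperedge size $M$, the T-MPHN message is a polynomial of degree at most $M-1$ in the node representations, with coefficients determined by the hypergraph. Our upper bound uses only this property. Our lower bounds use uniform hypergraphs.

### 3.2 Hypergraph classification

Labels are $y\in\{\pm1\}$. For a distribution $\mathcal D$ and a sample $S$ of size $m$, let

$$
\mathcal L_{\mathcal D}(f)=\Pr_{\mathcal D}[yf(A)\le0],\qquad
\mathcal L_{S,\gamma}(f)=\frac1m\sum_{(A,y)\in S}\mathbb 1[yf(A)\le\gamma].
$$

Let $V_I(N,M)$ be the VC dimension of the classifiers $\mathbb 1[f_{\mathbf w}>0]$ on inputs with at most $N$ nodes and hyperedges of size at most $M$. A class of VC dimension $V$ has agnostic sample complexity $\Theta((V+\log(1/\delta))/\varepsilon^2)$. It needs $\Omega(V/\varepsilon)$ samples even when the labels are realizable [17, Theorem 6.8].

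We say that inputs $A_1,\dots,A_m$ are *shattered with margin $\gamma$* if, for every $y\in\{\pm1\}^m$, some $\mathbf w$ with $\mathbf W^{(L+1)}=e_1-e_2$ satisfies $y_if_{\mathbf w}(A_i)>\gamma$ for all $i$. Throughout, $C_0$ is a sufficiently large absolute constant, and all implied constants are absolute.

## 4 Generalization performance of tensor-based HyperGNNs

### 4.1 The analytical framework

Each normalized layer introduces one square root per node. The first lemma bounds the cost of eliminating these roots.

**Lemma 1.** *Let $y_1,\dots,y_r$ be positive functions on a set $\Omega\subseteq\mathbb R^P$, with $y_j^2=c_j(\mathbf w,y_1,\dots,y_{j-1})$ for polynomials $c_j$. Give each coordinate of $\mathbf w$ degree $1$, and give $y_j$ a positive degree such that $\deg c_j\le2\deg y_j$. Then the sign on $\Omega$ of a polynomial $F(\mathbf w,y)$ of degree at most $d$ is determined by the signs of at most $3^r$ polynomials in $\mathbf w$, each of degree at most $2^rd$.*

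**Theorem 1.** *For all $h,L\ge1$, $N\ge M\ge2$ and $I\subseteq[L]$,*

$$
V_I(N,M)=O\Big(PL\big(|I|\,N+L\log M+\log(hN)\big)\Big).
$$

*Consequently, with probability at least $1-\delta$, every $\mathbf w$ and every $\gamma\ge0$ satisfy*

$$
\mathcal L_{\mathcal D}(f_{\mathbf w})\le\mathcal L_{S,\gamma}(f_{\mathbf w})+O\Bigg(\sqrt{\frac{PL\big(|I|N+L\log M+\log(hN)\big)+\log\frac1\delta}{m}}\Bigg).
$$

Our main work is to show that neither the term linear in $N$ nor the term $L\log M$ can be removed. We store many labels in each weight and design a hypergraph that decodes them. It is convenient to describe the decoding as a program.

**Definition 1 (Programs).** A program acts on registers holding nonnegative reals.

- An *assignment* consists of a target register and a multilinear integer polynomial $F$ in other registers.
- An *instruction* is a set of assignments with distinct targets, none of which reads a target of that instruction. An *arithmetic* instruction writes $\max(F,0)$ to each target. A *test* instruction writes $\mathbb 1[F>0]$.
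- A *program* is a sequence of steps, each executing one of at most five instructions.
- Its *size* is at most $G$ if it has at most $G$ registers, at most $G$ assignments over its distinct instructions, and coefficients of absolute value less than $2^{2^G}$.

A *radical program* also has designated radical registers. In step 2 they are not written, and a radical register holding $a$ is read as $(1+a^2)^{-1/2}$. They are not used after step 2.

**Definition 2 (Decoding).** Designate some input registers and a non-radical output register. A *query* is a choice of initial values for all non-input registers. The program *decodes $b$ bits* if there are $b$ queries and numbers $\theta_z>0$, for $z\in\{0,1\}^b$, with the following property. Started with query $i$ and with $\theta_z$ in every input register, the program outputs $z_i$.

**Lemma 2.** *Suppose that a program of size at most $G$, with at most $L/16$ steps, decodes $b$ bits. Let $h,L\ge C_0$, $M\ge2G+1$ and $N\ge9M$. If the program is radical, assume that $I$ meets $[L/3,2L/3]$. Then the network shatters*

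$$
\lfloor L/12\rfloor\,\lfloor h/4\rfloor^2\,b=\Omega(Pb)
$$

*inputs with margin $1/2$. All these inputs have the same $M$-uniform hypergraph on $N$ nodes.*

*Proof sketch.* Registers become nodes, and each nonzero binary digit of each coefficient becomes a hyperedge. Hyperedges are undirected, so we place a switch node in each one to silence it while its instruction is idle. The first layers look up one of $\Omega(P)$ stored numbers, and the remaining layers run the program on it. ∎

The next lemma shows that, once high powers of the stored number are available, a constant number of steps decodes $n$ new bits.

**Lemma 3.** *For all $n,J\ge1$ there is a program of size $O(n)$, with three instructions and $3J$ steps, that has the following property. It has registers $X_0,\dots,X_{n-1}$, and there are $nJ$ queries for its other registers, numbers $x_z>0$ for $z\in\{0,1\}^{nJ}$, and a tolerance $\zeta>0$. Started with query $i$ and with $|X_a-x_z^{2^a}|\le\zeta$ for all $a$, it outputs $z_i$.*

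*Proof sketch.* Ordinary bit extraction subtracts each decoded digit, after which all powers must be recomputed. We store the digits as factors instead. Removing a factor updates all the powers at once. ∎

It remains to produce these powers for $n$ as large as possible.

### 4.2 Networks with normalization

Products of $n$ square roots span a space of dimension $2^n$. Near a suitable point, that space imitates all polynomials of degree less than $2^n$.

**Lemma 4.** *For every $n\ge1$ there are positive integers $c_1,\dots,c_n,\Delta$ and multilinear integer polynomials $Q_k$, for $0\le k<2^n$, with coefficients of $2^{O(n)}$ bits, such that*

$$
Q_k\big((1+4c_1u)^{-1/2},\dots,(1+4c_nu)^{-1/2}\big)=\Delta u^k+O\big(u^{2^n}\big)\qquad(u\to0).
$$

Here the constant in the remainder may depend on $n$. One normalization followed by one aggregation therefore imitates degree $2^{\Theta(M)}$. Products alone reach this degree only after about $M/\log M$ layers.

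**Theorem 2.** *Let $h,L,M\ge C_0$ and $N\ge9M$, and suppose that $I$ meets $[L/3,2L/3]$. There is an $M$-uniform hypergraph on $N$ nodes on which the network shatters $\Omega(PLM)$ feature matrices with margin $1/2$.*

For T-MPHN, bounding the weight norms does not reduce this capacity.

**Corollary 1.** *Let $I=[L]$ and $h,L\ge C_0$. Theorem 2 remains true if $\|\mathbf W^{(l)}\|_F\le\beta$ is required for $0\le l\le L$, for any $\beta>0$. In particular, for every $m$ there is a distribution $\mathcal D$ such that every sample $S$ of size $m$ from its support admits such a network with*

$$
\mathbf W^{(L+1)}=e_1-e_2,\qquad \mathcal L_{S,1/2}(f_{\mathbf w})=0,\qquad \mathcal L_{\mathcal D}(f_{\mathbf w})\ge\tfrac12 .
$$

**Remark 1.** For fixed $h$, $L$, $\gamma$, confidence level and weight norms, the bound in [1, Theorem 4] tends to zero as $m$ grows, uniformly over distributions. Corollary 1 shows that it cannot hold for weights chosen from the sample. The difficulty lies in [1, Lemma 4], whose perturbation bound contains the term $2\|\mathbf W^{(L+1)}\|$. This term does not vanish with the perturbation. It exceeds the PAC-Bayes tolerance $\gamma/4$ whenever the network attains margin $\gamma$.

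### 4.3 Networks without normalization

Without square roots, a constant number of layers can still multiply the degree by $M^{\Omega(1)}$. We use part of the depth to reach $n=\Theta(L\log M)$, and the rest for $\Theta(L)$ rounds of decoding.

**Theorem 3.** *Let $h,L,M\ge C_0$, $L\le\sqrt M$ and $N\ge9M$. For every $I$, including $I=\emptyset$, there is an $M$-uniform hypergraph on $N$ nodes on which the network shatters $\Omega(PL^2\log M)$ feature matrices with margin $1/2$. If also $hN\le M^L$, then*

$$
V_\emptyset(N,M)=\Theta(PL^2\log M).
$$

**Remark 2.** Theorem 3 does not settle the question in [6] for ordinary feedforward networks. There every connection counts as a weight, whereas hyperedges carry no weights.

### 4.4 Discussion

Assume that $C_0\le L\le\sqrt N/4$ and $C_0\le h\le N^L$. Applying Theorem 1 with $M=N$, and Theorems 2 and 3 with $M=\lfloor N/9\rfloor$, gives Table 1.

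**Table 1.** VC dimension on all hypergraphs with at most $N$ nodes.

| Normalized layers | Lower bound | Upper bound |
|---|---|---|
| None | $\Omega(PL^2\log N)$ | $O(PL^2\log N)$ |
| Layer $\lfloor L/2\rfloor$ only | $\Omega(PLN)$ | $O(PLN)$ |
| All (T-MPHN) | $\Omega(PLN)$ | $O(PL^2N)$ |

The three rows concern the same inputs and the same number of weights. The first row shows that dense hypergraphs alone do not cause linear growth in $N$, so the separation is due to normalization.

For $N=9M$, the hypergraph of Theorem 2 has maximum node degree $D<9M$ and at most $R\le2^{9M}$ hyperedges per node. The worst-case sample complexity of T-MPHN therefore grows at least linearly in $M$, in $D$ and in $\log R$. Table 1 of [1] lists no dependence on any of the three.

The lower bounds have two limitations. First, the hypergraphs are dense: Theorem 2 uses up to $N+2^{O(M)}$ hyperedges, so the bounds are only logarithmic in the number of hyperedges. Second, the weights require high precision. This is unavoidable, because $p$-bit weights give VC dimension at most $Pp$.

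## 5 Conclusion and Further Discussions

Hyperedge products make the VC dimension per weight quadratic in the depth, while leaving it logarithmic in the number of nodes. A single normalization layer makes it linear in the number of nodes. For T-MPHN, neither a margin nor a bound on the weight norms removes this dependence.

**Future works.** When every layer is normalized, a factor of $L$ remains between our bounds. It also remains open whether normalization can cause superlogarithmic growth on hypergraphs with polynomially many hyperedges. That question includes GraphSAGE.

## References

[1] Y. Wang, G. R. Arce, G. Tong. Generalization performance of hypergraph neural networks. arXiv:2501.12554, 2025.

[2] F. Wang, K. Pena-Pena, W. Qian, G. R. Arce. T-HyperGNNs: Hypergraph neural networks via tensor representations. *IEEE Trans. Neural Networks and Learning Systems*, 2024.

[3] W. Hamilton, R. Ying, J. Leskovec. Inductive representation learning on large graphs. *NeurIPS*, 2017.

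[4] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.

[5] P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 1998.

[6] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20, 2019.

[7] C. Morris, F. Geerts, J. Tönshoff, M. Grohe. WL meet VC. *ICML*, 2023.

[8] M. Karpinski, A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *JCSS* 54, 1997.

[9] F. Scarselli, A. C. Tsoi, M. Hagenbuchner. The Vapnik–Chervonenkis dimension of graph and recursive neural networks. *Neural Networks* 108, 2018.

[10] C. Yang, N. Srebro, Z. Li. Tight sample complexity of transformers. arXiv:2606.09731, 2026.

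[11] G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak, A. Pillay. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999, 2026.

[12] N. Alon, C. Defant, N. Kravitz, D. G. Zhu. Ordering candidates via vantage points. arXiv:2308.05208, 2023.

[13] G. Binyamini, A. Kiro, A. Logunov, D. Novikov, D. Zakharov. Estimating the number of real zeros of linear combinations of radicals of polynomials. arXiv:2609.02871, 2026.

[14] P. Koiran, E. Sontag. Neural networks with quadratic VC dimension. *JCSS* 54, 1997.

[15] P. Bürgisser. On defining integers and proving arithmetic circuit lower bounds. *Computational Complexity* 18, 2009.

[16] R. Liao, R. Urtasun, R. Zemel. A PAC-Bayesian approach to generalization bounds for graph neural networks. *ICLR*, 2021.

[17] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

## Appendix: Proofs

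### A.1 Proof of Lemma 1

We use induction on $r$, the case $r=0$ being trivial. Replace $y_r^2$ by $c_r$ repeatedly. This does not raise the degree, and it gives $F=a+by_r$, where $a$ and $b$ do not involve $y_r$.

Since $y_r>0$, the signs of $a$ and $b$ determine the sign of $F$ unless they are opposite. In that case, the sign of $a^2-b^2c_r$ tells us which term is larger in absolute value. The three polynomials $a$, $b$ and $a^2-b^2c_r$ have degree at most $2d$. Apply the induction hypothesis to each. ∎

### A.2 Proof of Theorem 1

We use the following form of Warren's theorem [4, Corollary 2.1]. If $Z\ge P$, then $Z$ real polynomials of degree at most $d$ in $P$ variables realize at most $(8edZ/P)^P$ sign vectors in $\{-,0,+\}^Z$.

Let $s=|I|$, and fix $m\ge P$ inputs. We refine a partition of the weight space $\mathbb R^P$ layer by layer, maintaining the following invariant. After layer $l$, on each cell and for each input,

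$$
H^{(l)}_v=p_v/q\quad\text{for all }v .
$$

Here $q>0$, and $q$ and the coordinates of $p_v$ are fixed polynomials of degree at most $d_l$ in $\mathbf w$ and the radicals introduced so far for that input. Degrees are counted as in Lemma 1. Fixing the signs of the pre-activations of layer 0 gives the invariant with $q=1$ and $d_0=1$.

At layer $l\ge1$, multiply each pre-activation by $q^{M-1}$. The result is a polynomial of degree at most $1+(M-1)d_{l-1}\le Md_{l-1}$. Refine the partition so that the signs of these polynomials are constant on each cell. Then $\bar H^{(l)}_v=\bar p_v/q^{M-1}$ for a fixed vector of polynomials $\bar p_v$, which is either zero throughout the cell or nonzero throughout it.

If $l\notin I$, the invariant holds with $d_l=Md_{l-1}$. If $l\in I$, introduce the radical $y_v=\|\bar p_v\|_2$ with degree $Md_{l-1}$, or put $y_v=1$ when $\bar p_v=0$. Then $H^{(l)}_v=\bar p_v/y_v$. Using the common denominator $\prod_vy_v$ restores the invariant with $d_l=NMd_{l-1}$.

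A final refinement fixes the signs of the outputs. There are $L+2$ refinements in total. Each involves at most $mNh$ expressions, and each expression has degree at most $2N^sM^L$ and at most $sN$ radicals. By Lemma 1, it suffices to fix the signs of $mNh\,3^{sN}$ polynomials in $\mathbf w$ of degree at most $2^{sN+1}N^sM^L$. The number of output sign vectors is therefore at most

$$
(\Gamma m/P)^{P(L+2)},\qquad \Gamma=16e\,hN\,6^{sN}N^sM^L .
$$

If the inputs are shattered, then $t=m/(P(L+2))$ satisfies $2^t\le\Gamma(L+2)t$. Hence

$$
t=O(\log(\Gamma L))=O\big(sN+L\log M+\log(hN)\big).
$$

The same count bounds the VC dimension of the sets $\{(A,y):yf_{\mathbf w}(A)\le0\}$. The generalization bound now follows from uniform convergence [17, Theorem 6.8] and $\mathcal L_{S,0}\le\mathcal L_{S,\gamma}$. ∎

### A.3 Proof of Lemma 2

Let $q=\lfloor h/4\rfloor$ and $B=\lfloor L/12\rfloor$. The inputs will be indexed by pairs $(\alpha,i)$, where $\alpha\in[B]\times[q]\times[q]$ is an address and $i\in[b]$ is a query. A labeling gives each address a string $z(\alpha)\in\{0,1\}^b$, with bit 1 standing for label $+1$. We store $\Theta_\alpha=\theta_{z(\alpha)}$ as a weight.

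A *run* is a pair consisting of an input and a labeling. There are finitely many runs, and all large or small constants below are chosen to work for every run.

**Step 1: Controlling normalization.** For $\eta>0$, we keep the representations in the form

$$
H_v=\lambda_v\,(1,\ \ell_v,\ \eta s_v),\qquad \lambda_v>0,\quad \ell_v\ge0,\quad s_v\in\mathbb R_{\ge0}^{h-2}.
$$

Let a superscript $\circ$ denote the last $h-2$ coordinates. Given $\mathbf U,\mathbf U'\in\mathbb R^{(h-1)\times(h-2)}$, consider the layer whose first pre-activation is the first coordinate of $H_v$, and whose other pre-activations are

$$
\mathrm{diag}(1,\eta,\dots,\eta)\,\big(\eta^{-1}\mathbf U H_v^\circ+\eta^{1-M}\mathbf U'\mathbf m_v^\circ\big).
$$

On an $M$-uniform hypergraph, the new representation has the same form, with

$$
(\ell_v',s_v')=\mathrm{ReLU}\big(\mathbf Us_v+\lambda_v^{-1}\mathbf U'\mu_v\big),\qquad
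\mu_v=\frac1{|r_v|}\sum_{e\in r_v}\ \bigodot_{u\in e\setminus\{v\}}\lambda_us_u, \tag{1}
$$

$$
\lambda_v'=\begin{cases}(1+\ell_v'^2+\eta^2\|s'_v\|_2^2)^{-1/2}&\text{if the layer is normalized,}\\ \lambda_v&\text{otherwise.}\end{cases} \tag{2}
$$

Any desired initial states $s_v$, with $\ell_v=0$ and $\lambda_v=1$, are obtained from $\mathbf X_v=(1,0,s_v)/C$ and $\mathbf W^{(0)}=C\,\mathrm{diag}(1,1,\eta,\dots,\eta)$. For large $C$, all features have norm at most 1.

The recursion (1)–(2) is defined and continuous at $\eta=0$. We design it at $\eta=0$ and return to $\eta>0$ in Step 5. At $\eta=0$, a node keeps $\lambda_v=1$ as long as $\ell_v$ stays zero. We set $\ell_v=0$ everywhere except where stated in Step 4.

Call the coordinates of $s_v$ *channels*, and call a layer *local* if $\mathbf U'=0$. Channels are nonnegative, so every layer can copy the channels it does not modify. One channel holds the constant 1 and supplies biases. If a channel holds a flag $g\in\{0,1\}$ and $y$ is a pre-activation, then

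$$
\mathrm{ReLU}\big(y-C(1-g)\big)=g\,\mathrm{ReLU}(y) \tag{3}
$$

whenever $C\ge y$. We choose these constants one layer at a time, large enough for all nodes in all runs.

Every node has a value channel $a_v$, two *port* channels $(p_v^+,p_v^-)$, and $O(1)$ flags and scratch channels. Step 3 uses a further $3q+O(1)$ channels. These fit into $h-2$ channels when $h\ge C_0$.

**Step 2: The hypergraph.** We use the following nodes:

- one node for each register;
- a positive and a negative *switch* for each assignment;
- $G$ constant nodes with values $2^{2^j}$, for $0\le j<G$;
- $M$ constant nodes with value 1.

These number at most $4G+M\le3M$. The remaining nodes, at least $2N/3$ of them, are *listeners*.

Consider an assignment with target $v$ and polynomial $F$. Expanding its coefficients in binary writes $F$ as a sum of distinct terms $\pm2^k\prod_{u\in E}a_u$ with $0\le k<2^G$. For each term, create a hyperedge containing:

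- the target $v$ and the registers in $E$;
- the switch of this assignment that has the sign of the term;
- the node with value $2^{2^j}$ for each $j$ such that bit $j$ of $k$ is 1.

This gives at most $2G+1$ nodes. Pad the hyperedge to size $M$ with nodes of value 1. Different terms and different assignments give different hyperedges.

Give each listener a single hyperedge, consisting of itself, the output register, and $M-2$ nodes of value 1. The hypergraph is now fixed. Finally, give both switches of an assignment with target $v$ the value $|r_v|$.

**Step 3: Looking up the stored number.** On input $(\alpha,i)$, with $\alpha=(t^*,j^*,k^*)$, the non-input registers start with the values of query $i$. The input registers start with value 0. They also carry the number $t^*$ and the vectors $\xi=e_{j^*}$ and $\xi'=e_{k^*}$ in $\mathbb R^q$. At all other nodes, these address channels are zero.

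For each $t\in[B]$, we use three local layers. The first computes $\mathrm{ReLU}(t-t^*)$ and $\mathrm{ReLU}(t^*-t)$, whose sum is $|t-t^*|$. The second computes, for every $k\in[q]$,

$$
\mathrm{ReLU}\Big(\sum_j\Theta_{t,j,k}\,\xi_j-C(1-\xi'_k)-C|t-t^*|\Big),\qquad C\ge\max_z\theta_z .
$$

The third adds these $q$ numbers to $a_v$. After $3B\le L/4$ layers, each input register holds $\Theta_\alpha$, and all other values are unchanged.

**Step 4: Executing a step.** Each step takes four layers. The flags of a node record its role in each of the five instructions. Using (3), two local layers set the ports as follows.

| Node | $(p_v^+,p_v^-)$ |
|---|---|
| Register or constant | $(a_v,a_v)$ |
| Positive switch of the current instruction | $(a_v,0)$ |
| Negative switch of the current instruction | $(0,a_v)$ |
| Any other switch, or a listener | $(0,0)$ |

Let $v$ be a target of the current instruction, with polynomial $F$. Consider the port coordinates $\mu_v^\pm$ of its message. Hyperedges of other instructions contribute zero because their switches have zero ports. Listener hyperedges contribute zero because listeners have zero ports. By Definition 1, hyperedges of other assignments in the current instruction do not contain $v$.

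Only the hyperedges of the assignment to $v$ remain. The switch value $|r_v|$ cancels the average in (1), so

$$
\mu_v^+-\mu_v^-=F(a).
$$

The third layer applies (3), with the target flag $g$, to the pre-activation $\lambda_v^{-1}(\mu_v^+-\mu_v^-)$. For an arithmetic instruction it computes $g\,\mathrm{ReLU}(F)$. For a test it computes $g\,\mathrm{ReLU}(\Lambda F)$ and $g\,\mathrm{ReLU}(\Lambda F-1)$. Their difference is $g\,\mathbb 1[F>0]$ when $\Lambda$ is large enough for all runs. The layer also computes $(1-g)a_v$. The fourth layer combines these quantities into the new value $a_v$.

For a radical program, choose $l_0\in I\cap[L/3,2L/3]$. Insert copying layers so that the second layer of program step 2 is layer $l_0$. This is possible because $L/4+6\le L/3$. In that layer, each radical register sets its ports to $(1,1)$ and sets $\ell_v=a_v$. By (2), it then has

$$
\lambda_v=(1+a_v^2)^{-1/2}.
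$$

By (1), this is exactly the value that the targets read from it. The radical registers may keep $\lambda_v\ne1$ afterwards, but they are never used again. All other nodes have $\lambda_v=1$ throughout.

**Step 5: The readout.** The program ends by layer $2L/3+4(L/16)\le L-4$. Copy the states until layer $L-4$. Then use two layers to set the ports of the registers and constants, and one layer to let each listener read the output bit $o$.

Let $g$ be the listener flag. Every node now holds $g$ and $go$. Choose the last layer so that

$$
\bar H_v^{(L)}=\lambda_v\,\mathrm{ReLU}(go,\ g-go,\ 1-g,\ 0,\dots,0).
$$

This is possible because $\lambda_vs_v=\eta^{-1}H_v^\circ$ is linear in $H_v$.

As $\eta\to0$, the representation of each listener tends to $e_1$ if $o=1$ and to $e_2$ if $o=0$. Every other representation tends to a positive multiple of $e_3$. This holds whether or not layer $L$ is normalized. With $\mathbf W^{(L+1)}=e_1-e_2$, the limiting output has the required sign and absolute value at least $2/3$. Since there are finitely many runs, one sufficiently small $\eta>0$ gives margin greater than $1/2$ in all of them. ∎

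### A.4 Proof of Lemma 3

**Encoding.** Split $z$ into $J$ blocks of $n$ bits, and read them as integers $d_1,\dots,d_J\in\{0,\dots,2^n-1\}$. For $0<\kappa<2^{-n}$, let

$$
x^{(j)}=\prod_{t=j}^J(1-\kappa^td_t)^{-1},\qquad x_z=x^{(1)} .
$$

As $\kappa\to0$, the ratio $(x^{(j)}-1)/\kappa^j$ tends to $d_j$. Fix $\kappa$ so that, for all $z$ and $j$,

$$
\Big|\frac{x^{(j)}-1}{\kappa^j}-d_j\Big|<\frac12 . \tag{4}
$$

For $0\le i<n$, let $B_i$ be the set of $k\in\{1,\dots,2^n-1\}$ such that $k$ and $k-1$ differ in bit $i$. Define

$$
F_i(x,\sigma)=-\prod_{k\in B_i}\big((2k-1)\sigma-2(x-1)\big).
$$

Evaluate this at $(x,\sigma)=(x^{(j)},\kappa^j)$. By (4), every factor is nonzero, and the factor indexed by $k$ is negative exactly when $k\le d_j$. The number of such $k\in B_i$ has the parity of bit $i$ of $d_j$. Hence $F_i\ne0$, and $F_i>0$ exactly when that bit is 1.

**The program.** First suppose that $X_a=x_z^{2^a}$ exactly. The program performs $J$ rounds. At the start of round $j$,

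$$
X_a=x^{2^a},\qquad S_a=\sigma^{2^a}\qquad(0\le a<n),\qquad\text{where } x=x^{(j)},\ \sigma=\kappa^j .
$$

Any power $x^k$ or $\sigma^k$ with $k<2^n$ is a product of distinct registers, given by the binary expansion of $k$. We read polynomials in $x$ and $\sigma$ as multilinear polynomials in this way.

Every query initializes $S_a=\kappa^{2^a}$ and supplies constant registers holding $\kappa^{2^a}$. The query for bit $i^*$ of $d_{j^*}$ also supplies the constants $\chi_i=\mathbb 1[i=i^*]$ and $\sigma^*=\kappa^{j^*+1/2}$. The remaining registers start at zero. Each round executes three instructions.

1. *Test.* Set $\beta_i\leftarrow\mathbb 1[F_i(x,\sigma)>0]$ for all $i$, and $g\leftarrow\mathbb 1[\sigma-\sigma^*>0]$.
2. *Update.* Set
$$
X_a'\leftarrow X_a\Big(1-\sigma\sum_i2^i\beta_i\Big)^{2^a},\qquad S_a'\leftarrow\kappa^{2^a}S_a,\qquad o'\leftarrow(1-g)o+g\sum_i\chi_i\beta_i .
$$
3. *Copy.* Set $X_a\leftarrow X_a'$, $S_a\leftarrow S_a'$ and $o\leftarrow o'$.

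The first update becomes multilinear after expanding it, using $\beta_i^2=\beta_i$, and substituting for the powers of $\sigma$.

The test gives $\sum_i2^i\beta_i=d_j$. Since $x^{(j)}(1-\kappa^jd_j)=x^{(j+1)}$, the invariant is preserved. Also, $g=1$ exactly when $j\le j^*$. The output register $o$ therefore ends with bit $i^*$ of $d_{j^*}$.

There are $O(n)$ registers and assignments. Every coefficient has absolute value at most $(2^{n+1}+4)^{2^n}$, so the size is $O(n)$.

**Tolerance.** Every tested quantity is nonzero in the exact runs, and there are finitely many such runs. Arithmetic steps are continuous. By induction over the steps, a sufficiently small change in the initial $X_a$ changes no test outcome. The output depends only on those outcomes and the query, so a suitable $\zeta>0$ exists. ∎

### A.5 Proof of Lemma 4

Let $K=2^n$. Define a $K\times K$ matrix $T(c)$, with rows indexed by $0\le k<K$ and columns by $E\subseteq[n]$, by

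$$
T(c)_{k,E}=[u^k]\prod_{j\in E}(1+4c_ju)^{-1/2}.
$$

Since $(1+4cu)^{-1/2}=\sum_k\binom{2k}k(-cu)^k$, the entries in row $k$ are integer polynomials in $c$ of degree at most $k$. Thus $\det T(c)$ has degree less than $K^2$.

We claim that this determinant is not the zero polynomial. Consider the functions $g_E(t)=\prod_{j\in E}(t+j)^{-1/2}$ on $t>0$. Analytic continuation around $t=-j$ changes the sign of $g_E$ exactly when $j\in E$. Different sets $E$ have different patterns of sign changes, so the $g_E$ are linearly independent.

Linearly independent analytic functions have a Wronskian that is not identically zero. Choose $t_0>0$ at which it is nonzero, and put $c_j=1/(4(t_0+j))$. Then

$$
g_E(t_0+u)=g_E(t_0)\prod_{j\in E}(1+4c_ju)^{-1/2}.
$$

So $T(c)$ is the Wronskian matrix at $t_0$, with its rows and columns multiplied by nonzero numbers. This proves the claim.

A nonzero polynomial of degree less than $K^2$ cannot vanish on the whole grid $\{1,\dots,K^2\}^n$. Fix $c$ in this grid with $\det T(c)\ne0$, and let $\Delta=|\det T(c)|$. Then $\Delta T(c)^{-1}$ is an integer matrix. Define

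$$
Q_k(\rho_1,\dots,\rho_n)=\sum_E\big(\Delta T(c)^{-1}\big)_{E,k}\prod_{j\in E}\rho_j .
$$

The identity $T(c)\cdot\Delta T(c)^{-1}=\Delta\,\mathrm{Id}$ gives the required expansion.

Finally, comparison with the series $(1-4K^2u)^{-n}$ gives $|T(c)_{k,E}|\le(4nK^2)^k$. Up to sign, each coefficient of $Q_k$ is a minor of $T(c)$. It is therefore at most $K!\,(4nK^2)^{K^2}$ in absolute value and has $2^{O(n)}$ bits. ∎

### A.6 Proof of Theorem 2

Let $J=\lfloor L/80\rfloor\ge1$ and $n=\lfloor c'M\rfloor$, where $c'>0$ is a small absolute constant. Take the program of Lemma 3, and add one input register $\theta$, with $\theta_z=\sqrt{x_z}$. Add radical registers $R_1,\dots,R_n$, and prepend the two arithmetic steps

$$
R_j\leftarrow\sqrt{4c_j\varepsilon}\cdot\theta,
\qquad\qquad
X_a\leftarrow\frac1{\Delta\varepsilon^{2^a}}\;Q_{2^a}\big((1+R_1^2)^{-1/2},\dots,(1+R_n^2)^{-1/2}\big).
$$

The real factors $\sqrt{4c_j\varepsilon}$ and $1/(\Delta\varepsilon^{2^a})$ are held in constant registers. The polynomials therefore have integer coefficients that do not depend on $\varepsilon$.

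Apply Lemma 4 with $u=\varepsilon x_z$. Since $2^a<2^n$, the second step gives $X_a\to x_z^{2^a}$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that all these errors are at most $\zeta$.

The resulting radical program decodes $nJ$ bits in $2+3J\le5J\le L/16$ steps, using five instructions. Its size is $O(n)$, which is at most $(M-1)/2$ for small enough $c'$. Lemma 2 gives $\Omega(PnJ)=\Omega(PLM)$ inputs shattered with margin $1/2$. ∎

### A.7 Proof of Corollary 1

When $I=[L]$, multiplying any of $\mathbf W^{(1)},\dots,\mathbf W^{(L)}$ by a positive number leaves the network function unchanged. In our construction, layer 1 ignores messages, so the same is true of $\mathbf W^{(0)}$. We may therefore make all these norms at most $\beta$.

Given $m$, choose $M$ large enough that Theorem 2 provides $2m$ shattered inputs. Let $\mathcal D$ be uniform on them, with every label equal to $+1$. Given $S$, choose a network whose output exceeds $1/2$ on the inputs appearing in $S$ and is below $-1/2$ on the others. It has zero empirical margin loss, and it misclassifies at least $m$ of the $2m$ inputs. ∎

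### A.8 Proof of Theorem 3

Let $J=\lfloor L/80\rfloor$, $k=\lfloor\frac14\log_2M\rfloor$ and $n=kJ$. Take the program of Lemma 3. Add input registers $Z_{a,t}$, for $0\le a<n$ and $t\in[2^k]$, with $\theta_z=x_z$.

Write $b_a=\min(a,k)$. Prepend $J$ repetitions of the two arithmetic instructions

$$
X_a\leftarrow\prod_{t=1}^{2^{b_a}}Z_{a-b_a,\,t},
\qquad\qquad
Z_{a,t}\leftarrow X_a .
$$

By induction, after $j$ repetitions both $X_a$ and $Z_{a,t}$ hold $x_z^{2^{\min(a,jk)}}$. Since $a<n=kJ$, after all $J$ repetitions we have $X_a=x_z^{2^a}$.

The resulting program decodes $nJ=kJ^2$ bits in $5J\le L/16$ steps, using five instructions and no radical registers. Because $L\le\sqrt M$, its size is

$$
O(n2^k)=O(M^{3/4}\log M),
$$

which is at most $(M-1)/2$ for $M\ge C_0$. Lemma 2 gives $\Omega(PkJ^2)=\Omega(PL^2\log M)$ inputs shattered with margin $1/2$. If $hN\le M^L$, Theorem 1 with $I=\emptyset$ gives the matching upper bound. ∎
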